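\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\reg}{reg}

\title{Learning from Logged Implicit Exploration Data:\\
A Short Proof by Direct Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Strehl, Langford and Kakade showed that a good contextual bandit policy can
be learned from the logs of unknown, possibly deterministic policies by
maximizing a clipped importance weighted estimate of value.

We give a simpler proof of their theorem, with a slightly smaller
logarithmic term. Instead of analyzing the accuracy of each value estimate,
we bound the chance that a bad policy outscores the benchmark. This takes
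one computation of a mean and one use of Markov's inequality. It needs no
case analysis, no uniform convergence and no quoted concentration theorem.
\end{abstract}

\section{The Problem}

A website that has shown advertisements for a month owns a long record of
which ad each visitor saw and whether it was clicked. It would like to
choose next month's display rule from this record. But the record is silent
about the ads that were not shown, and the system that produced it may
never have tossed a coin.

\subsection*{The warm start guarantee}

\citet{SLK} proposed estimating how often each action was taken on each
input, dividing every logged reward by the larger of that estimate and a
threshold $\tau$, and selecting the policy with the best reweighted score.
Their main result, Theorem~3.2, says that the selected policy competes with
every candidate whose actions are logged with frequency above $\tau$. The
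other candidates may be arbitrarily badly covered, and the learner need not
know which they are. Our aim is to prove this theorem with as little
machinery as possible.

\subsection*{Existing approaches}

The proofs we know of this theorem and its closest relatives first relate
the estimated value of each policy to its true value.
\begin{enumerate}
\item \emph{Bias and uniform convergence.} \citet{SLK} pass to an auxiliary
process with a single logging policy (their Theorem~3.1). They bound the
bias there from both sides, treating frequent and rare actions separately
(their Lemma~3.1 and Corollary~3.1). They then apply Hoeffding's inequality
to both tails of every estimate and join the pieces in a nine-step chain.
\item \emph{Randomized policies.} \citet{Li} adapt this plan to randomized
ranking policies. The two cases of the bias analysis become two auxiliary
lemmas, and Hoeffding's inequality is again quoted.
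\item \emph{Separate tail bounds.} \citet{GNP} obtain a stronger kind of
guarantee from an upper tail lemma and a lower tail lemma. They use a
different estimator and a known logging policy, so their theorem does not
contain the one considered here.
\end{enumerate}

\subsection*{Our Approach}

We make three choices, each of which removes part of the usual argument.
\begin{enumerate}
\item \emph{Compare two policies directly.} A bad policy is selected only
if it scores at least as well as the benchmark. So only one tail of one
difference matters.
\item \emph{Treat the reweighted reward as the basic quantity.} Up to
scale, multiplying it by the clipped frequency estimate gives the true
reward, while multiplying it by the true frequency gives the expected
score. We therefore subtract frequencies instead of estimating their ratio,
and rare actions need no separate treatment.
\item \emph{Test the sign with a product.} The per-round differences $Z_t$
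lie in $[-1,1]$, and we ask whether their average reaches the midpoint $0$.
For this particular question, Markov's inequality applied to
$\prod_t(1+sZ_t)$ gives the required constant by algebra alone. Here $s$ is
the margin to be detected, so there is no parameter to optimize.
\end{enumerate}

The estimator, the averaged logging policy and the observation that
clipping errs on the safe side are due to \citet{SLK}. Excluding bad
hypotheses one at a time through their excess loss is standard in learning
theory \citep[see, e.g.,][]{vE}, and \citet{JU} study differences of
off-policy estimates. The product calculation is the argument behind
Theorem~1 of \citet{H63}, specialized to the midpoint and written as the
wealth of a coin bettor \citep[cf.][]{OP}. Such products are used for
off-policy inference by \citet{KMR} and \citet{RKKJ}. Our contribution is
the reduction of the theorem to this easy special case.

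\section{Formal Problem Setup and Assumptions}

We use the model of \citet{SLK}. There is an input space $X$, a finite
action set $A$, and a distribution $D$ on pairs
$(x,\vec r)\in X\times[0,1]^A$. A policy $h:X\to A$ has value
$V^h=\EE_D[r_{h(x)}]$.

The log consists of $T$ independent rounds. Round $t$ draws
$(x_t,\vec r_t)\sim D$, then draws $a_t\sim\pi_t(\cdot|x_t)$, and records
$(x_t,a_t,r_{t,a_t})$. The logging policies $\pi_1,\dots,\pi_T$ are fixed
but arbitrary; in particular they may be deterministic and all different.
Their average is
\[
\pi(a|x)=\frac1T\sum_{t=1}^T\pi_t(a|x).
\]

\subsection*{Offline policy estimator}

Fix $\tau\in(0,1]$ and any function $\hat\pi:X\times A\to[0,1]$.\footnote{As
in the original proof, $\hat\pi$ does not depend on the $T$ logged rounds.
The theorem would be false if arbitrary dependence were allowed. Take $x$
uniform on $[0,1]$, uniform logging over two actions with rewards $1$ and
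$1/2$, the two constant policies, and $\tau=1/4$. Let $\hat\pi$ equal
$(3/4,1/4)$ at the logged inputs and $\pi$ elsewhere. Then $\varepsilon=0$,
but the two scores tend to $2/3$ and $1$, so the worse policy wins.}
With $I(\cdot)$ for the indicator of an event, the score of a policy $h$ is
\[
\hat V^h=\frac1T\sum_{t=1}^T
\frac{r_{t,a_t}\,I(h(x_t)=a_t)}{\max\{\hat\pi(a_t|x_t),\tau\}}.
\]
The error of $\hat\pi$ is measured by
\[
\reg(x)=\max_{a\in A}\bigl(\pi(a|x)-\hat\pi(a|x)\bigr)^2,
\qquad
\varepsilon=\sqrt{\EE_x[\reg(x)]}.
\]

\section{Theoretical Results}

We first compare two fixed policies, and then sum over the policy class.

\subsection{Policy Comparison}

\begin{lemma}\label{l:compare}
Let $g$ be a policy with $\pi(g(x)|x)\ge\tau$ for all $x$. If a policy $h$
and a number $s>0$ satisfy $\tau(V^g-V^h)>2\varepsilon+s$, then $s<1$ and
\[
\Pr\bigl[\hat V^h\ge\hat V^g\bigr]\le(1-s^2)^{T/2}.
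\]
\end{lemma}

\begin{proof}
Values lie in $[0,1]$, so $s<\tau\le1$. For a draw $(x,\vec r)$, put
$d=\sqrt{\reg(x)}$ and
\[
p_a=\pi(a|x),\qquad q_a=\max\{\hat\pi(a|x),\tau\},\qquad
w_a=\tau r_a/q_a\in[0,1].
\]
Subscripts $h,g$ stand for the actions $h(x),g(x)$, and $w_{t,a}$ is $w_a$
in round $t$. The variables
\[
Z_t=w_{t,a_t}\bigl(I(h(x_t)=a_t)-I(g(x_t)=a_t)\bigr)
\]
are independent, lie in $[-1,1]$, and sum to $\tau T(\hat V^h-\hat V^g)$.

We have $p_h\le q_h+d$, since $q_h\ge\hat\pi(h(x)|x)$. We also have
$q_g\le p_g+d$, since both entries of the maximum defining $q_g$ are at
most $p_g+d$. Every round draws from the same $D$, and the action
probabilities $\pi_t(a|x)$ average to $p_a$. Using $q_aw_a=\tau r_a$ and
$\EE[d]\le\varepsilon$, we get
\begin{equation}\label{e:mean}
\begin{aligned}
\frac1T\sum_t\EE[Z_t]
&=\EE_D[p_hw_h-p_gw_g]\\
&\le\EE_D[q_hw_h-q_gw_g+2d]
\;\le\;\tau(V^h-V^g)+2\varepsilon\;<\;-s.
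\end{aligned}
\end{equation}

Now let $M=\prod_t(1+sZ_t)$, a product of positive factors. By
independence, the inequality of arithmetic and geometric means (AM--GM),
and \eqref{e:mean},
\[
\EE[M]=\prod_t\bigl(1+s\,\EE[Z_t]\bigr)\le(1-s^2)^T.
\]
On the other hand, AM--GM with weights $(1\pm Z_t)/2$ gives
\[
1+sZ_t=\frac{1+Z_t}{2}(1+s)+\frac{1-Z_t}{2}(1-s)
\ge\sqrt{1-s^2}\,\Bigl(\frac{1+s}{1-s}\Bigr)^{Z_t/2}.
\]
So $\sum_tZ_t\ge0$ forces $M\ge(1-s^2)^{T/2}$. By Markov's inequality, this
has probability at most $(1-s^2)^T/(1-s^2)^{T/2}=(1-s^2)^{T/2}$.
\end{proof}

Coverage enters only through $q_g\le p_g+d$. None is needed for $h$,
because raising $q_h$ to the threshold can only help the inequality
$p_h\le q_h+d$. This is why the learner may search the whole class.

\subsection{Policy Optimization}

The following is Theorem~3.2 of \citet{SLK}, with $\ln(|\cH|/\delta)$ in
place of their larger $\ln(2|\cH|/\delta)$. We take $\cH$ finite, since the
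bound is otherwise vacuous.

\begin{theorem}\label{t:opt}
Let $\cH$ be a finite set of deterministic policies and let
$\delta\in(0,1)$. Suppose that $\tilde h$ maximizes $V^h$ over
$\{h\in\cH:\pi(h(x)|x)>\tau\text{ for all }x\}$, and that $\hat h$
maximizes $\hat V^h$ over all of $\cH$, with ties broken arbitrarily. With
probability at least $1-\delta$,
\begin{equation}\label{e:bound}
V^{\hat h}\ge V^{\tilde h}-\frac2\tau\left(\sqrt{\EE_x[\reg(x)]}
+\sqrt{\frac{\ln(|\cH|/\delta)}{2T}}\right).
\end{equation}
\end{theorem}

\begin{proof}
Put $s=\sqrt{2\ln(|\cH|/\delta)/T}$, and call $h\in\cH$ \emph{bad} if
$\tau(V^{\tilde h}-V^h)>2\varepsilon+s$. Neither $\tilde h$ nor the set of
bad policies depends on the log, and \eqref{e:bound} fails exactly when
$\hat h$ is bad. A given bad $h$ is selected only if
$\hat V^h\ge\hat V^{\tilde h}$. By Lemma~\ref{l:compare}, this has
probability at most $(1-s^2)^{T/2}\le e^{-Ts^2/2}=\delta/|\cH|$. Sum over
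the bad policies.
\end{proof}

The proof saves work in two separate places. First, the single display
\eqref{e:mean} supplies everything the theorem needs from the averaging
theorem, bias lemma and corollary of \citet{SLK}, and no closing chain is
required. A reader who grants Hoeffding's inequality, as the original proof
does, can go straight from \eqref{e:mean} to the bound $e^{-Ts^2/2}$.

Second, that inequality need not be granted. Its usual derivations require
a calculus estimate, either Hoeffding's lemma or a quadratic lower bound on
binary relative entropy. Comparing two policies puts the threshold at the
center of the range, where this estimate reduces to $1-s^2\le e^{-s^2}$.

\section{Conclusion}

We proved the policy optimization theorem of \citet{SLK} under its original
hypotheses and with no loss in the constants. The only general inequalities
used are AM--GM, Markov's inequality, the union bound, $1-u\le e^{-u}$ and
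$(\EE[d])^2\le\EE[d^2]$.

The original proof was already elementary, and its longer route also gives
error bounds for the estimated value of each policy. Those bounds matter
when the goal is evaluation. For choosing a policy, the sign of a
difference of two scores is enough.

\end{document}
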